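\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm, amsmath, amssymb, amsfonts}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\mes}{\operatorname{mes}}
\newcommand{\eps}{\varepsilon}

\title{\bf Fading and Revival in Neurooscillator Dynamics: Asymptotics on the Whole Half-Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study two delay differential equations with a large parameter $\lambda$. A generalized Hutchinson oscillator on its relaxation cycle drives a second neurooscillator, with excitation and inhibition balanced at leading order. Preobrazhenskaia and Zelenova approximated the fading mode of the driven neuron on bounded time intervals and proved that it dies out if a certain constant $d_*$ is negative. We give an asymptotic formula for this mode that is uniform on the whole half-line and has an error of exact order $1/\lambda$ in the logarithmic variable. For $d_*<0$ no new assumption is needed. For $d_*\geqslant0$ we assume that the self-feedback is strictly inhibitory. Under that assumption we also obtain a necessary and sufficient condition for extinction, valid for all initial data, and show that for $d_*>0$ spikes of order one return after a time proportional to $\lambda$. If in addition the feedback is strictly monotone and the delay is not a multiple of the limiting period, then for $d_*>0$ exactly one solution has the period of the driver, and we find its stability threshold. For such delays, the standard rational nonlinearities and suitable parameters, the revived neuron can burst chaotically.
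\end{abstract}

\bigskip

\textbf{Keywords:} delay differential equation, large parameter, generalized Hutchinson equation, fading neurooscillator, uniform asymptotics, chaotic bursting.

\section{Introduction}

Equations with delay and a large parameter provide neuron models whose spikes can be studied analytically \cite{Kasch,umn}. A basic example is the generalized Hutchinson equation \cite{hutch}
\begin{equation}\label{eq_u}
\dot u=\lambda f_\alpha(u(t-1))u,\qquad \lambda\gg1,
\end{equation}
for a normalized membrane potential $u>0$. It has a stable relaxation cycle with one spike per period. Let this neuron act on a second one, with potential $v>0$, according to
\begin{equation}\label{eq_v}
\dot v=\lambda\big(f_\beta(v(t-h))+g(u(t))\big)v .
\end{equation}
The numbers $\alpha,\beta,\xi,\eta,h$ are positive. The functions $f_\alpha,f_\beta,g$ are smooth on $[0,+\infty)$, and
\begin{equation}\label{cond}
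\begin{gathered}
f_\alpha(0)=f_\beta(0)=1,\qquad g(0)=-\eta,\\
f_\alpha(+\infty)=-\alpha,\qquad f_\beta(+\infty)=-\beta,\qquad g(+\infty)=\xi,\\
\phi'(u),\ u\phi''(u)=O(u^{-2})\ \text{ as }u\to+\infty,\quad\phi=f_\alpha,f_\beta,g .
\end{gathered}
\end{equation}
The standard example is
\begin{equation}\label{rational}
f_\alpha(u)=\frac{\alpha(1-u)}{\alpha+u},\qquad
f_\beta(u)=\frac{\beta(1-u)}{\beta+u},\qquad
g(u)=\frac{\xi(u-\eta)}{u+\xi}.
\end{equation}

For the relay version of (\ref{eq_v}), Zelenova \cite{Z} found a \emph{fading mode}, in which finitely many exponentially high spikes give way to exponentially small oscillations. Preobrazhenskaia and Zelenova \cite[Theorem 3.3]{PZ} carried this mode over to the smooth equation. They proved that $\lambda^{-1}\ln v$ converges to the relay solution on each bounded interval, and that $v(t)\to0$ as $t\to+\infty$ when an explicit constant $d_*$ is negative. They left two questions open: what happens for $d_*>0$, and when the drift produced by the driver over one period vanishes exactly. We know of no later work on these questions.

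Our aim is to describe the fading mode for all $t\geqslant0$. Theorem \ref{th_main} does this by a single formula, which covers every value of $d_*$ when the self-feedback is strictly inhibitory. It shows that for $d_*>0$ the fading is temporary. Theorems \ref{th_per} and \ref{th_chaos} describe periodic and chaotic behavior after the revival, for non-resonant delays and narrower classes of nonlinearities.

The passage to a relay equation goes back to \cite{hutch}. The splitting of the solution into a forced part and a feedback part is taken from \cite{PZ}, as is the constant $d_*$. The role of the mean growth rate as an extinction threshold is familiar from periodic logistic equations; for a periodic logistic equation with delay see \cite{ZG}. Reductions to finite-dimensional maps are an established tool for delay equations with a large parameter \cite{GK} and for forced relay equations \cite{RKA}. Our main step is a comparison of the feedback part with a logistic equation without delay, with constants independent of both $t$ and $\lambda$.

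\section{Formulation of the problem}

As in \cite{PZ}, we impose throughout the balance condition
\begin{equation}\label{balance}
\eta=1+(1+\xi)/\alpha .
\end{equation}
The parameter $\lambda$ is always sufficiently large. The letters $C,c,\nu$ denote positive constants, independent of $\lambda$ and of time, which may change from line to line. We write $X\asymp Y$ for $cY\leqslant X\leqslant CY$, and $a_+=\max\{a,0\}$.

Put $t^*=(1+\alpha)/\alpha$ and $T^*=(1+\alpha)^2/\alpha$. Let $x^*$ be the $T^*$-periodic function equal to $t$ on $[-\alpha,1]$ and to $-\alpha(t-t^*)$ on $[1,t^*+1]$, and let
$$d_0=\int_0^1\frac{f_\alpha(u)-1}{u}\,du+\int_1^{+\infty}\frac{f_\alpha(u)+\alpha}{u}\,du .$$
We need the following part of the known asymptotics of the driver.

\begin{theorem}[\cite{hutch}; see {\cite[Section 2]{PZ}}]\label{th_driver}
Equation (\ref{eq_u}) has a periodic solution $u_\lambda=e^{\lambda x_\lambda}$ of period $T=T^*+O(e^{-\nu\lambda})$. On each bounded interval $x_\lambda=x^*+O(1/\lambda)$. Moreover,
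\begin{equation}\label{driver}
x_\lambda(t)=\begin{cases}
t+O(e^{-\nu\lambda}),& t\in(-\alpha,1),\\
-\alpha(t-t^*)+d_0/\lambda+O(e^{-\nu\lambda}),& t\in(1,t^*+1),
\end{cases}
\end{equation}
uniformly on compact subsets of these intervals, with $\nu$ depending on the subset.
\end{theorem}

With $u=u_\lambda$ and $v=e^{\lambda y}$, equation (\ref{eq_v}) becomes
\begin{equation}\label{eq_y}
\dot y=f_\beta(e^{\lambda y(t-h)})+g(u_\lambda(t)).
\end{equation}
Every initial function $\varphi\in C[-h,0]$ determines a solution on $[-h,+\infty)$. We call the self-feedback \emph{strictly inhibitory} if
\begin{equation}\label{inhib}
f_\beta'(0)<0,\qquad f_\beta(v)<1\ \text{ for } v>0 .
\end{equation}
This holds for (\ref{rational}). We assume it only where stated.

\section{Main result}

The relay equation associated with (\ref{eq_y}) is
\begin{equation}\label{relay}
\dot y=F(y(t-h))+G(x^*(t)),
\end{equation}
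where $F(x)=1$, $G(x)=-\eta$ for $x<0$, and $F(x)=-\beta$, $G(x)=\xi$ for $x>0$. We call $\varphi\in C[-h,0]$ \emph{regular} if the method of steps yields a solution $y^*$ of (\ref{relay}) with the following property: for each $t_0$ there is $K$ such that
\begin{equation}\label{regular}
\mes\{t\in[-h,t_0]:|y^*(t)|\leqslant\eps\}\leqslant K\eps\quad\text{for all }\eps>0 .
\end{equation}
If $\beta\ne\xi$, every $\varphi$ without zeros is regular. Indeed, $y^*$ is then piecewise linear for $t\geqslant0$, with slopes among the nonzero numbers $1+\xi$, $1-\eta$, $\xi-\beta$, $-\beta-\eta$.

By (\ref{balance}), the function $p(t)=\int_{t^*}^t(1+G(x^*(s)))\,ds$ is $T^*$-periodic, and
$$p(t)=(1+\xi)\min\{t-t^*,\ (t^*-t)/\alpha\}\leqslant0,\qquad t\in[0,T^*].$$

\begin{lemma}\label{lem_depth}
For regular $\varphi$, the function $q^*=y^*-p$ is nonincreasing on $[0,+\infty)$ and has a finite limit $-\Gamma\leqslant0$. If $\Gamma>0$, then $q^*(t)=-\Gamma$ for all large $t$.
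\end{lemma}

\begin{proof}
We have $\dot q^*=F(y^*(t-h))-1\leqslant0$. If $q^*(t_1)<0$ for some $t_1\geqslant0$, then $y^*<0$ after $t_1$, and $q^*$ is constant after $t_1+h$. Otherwise $q^*$ has a limit $\geqslant0$. If this limit were positive, $y^*$ would be positive on a fixed portion of every period, which would force $q^*\to-\infty$.
\end{proof}

We call $\Gamma$ the \emph{depth} of $\varphi$, and we call a regular $\varphi$ \emph{fading} if $\Gamma>0$. The relay solutions considered in \cite{Z,PZ} start from negative initial functions, are piecewise linear with finitely many zeros, and end as negative periodic functions. They are therefore fading in this sense.

Here is an explicit family. Put $\rho=(1+\alpha)(1+\beta)$, let $\rho>1+\xi$, and let the delay be \emph{non-resonant}:
\begin{equation}\label{nonres}
NT^*<h<(N+1)T^*\quad\text{for an integer }N\geqslant0 .
\end{equation}
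Take $\varphi\equiv p(0)+\eps_0$ with small $\eps_0>0$. A peak of $y^*$ of height $\eps_0$ at $t^*+kT^*$ lowers $q^*$ by $\rho\eps_0/(1+\xi)>\eps_0$, and does so between the peaks numbered $k+N$ and $k+N+1$. Hence $y^*$ has exactly $N+1$ positive peaks, and
\begin{equation}\label{example}
\Gamma=\Big(\frac{(N+1)\rho}{1+\xi}-1\Big)\eps_0>0 .
\end{equation}

Next we introduce the exact drift per period $\kappa$ and the constant $d_*$:
$$\kappa=\lambda\int_0^T\big(1+g(u_\lambda(t))\big)dt,\qquad
d_*=t^*\int_0^{+\infty}\frac{\Psi(u)}{u}\,du,$$
where $\Psi=1+g+(\eta-1)f_\alpha$. By (\ref{cond}) and (\ref{balance}), $|\Psi(u)|\leqslant C\min\{u,1/u\}$. The constant $d_*$ is that of \cite{PZ}, whose function $\Phi$ equals $(1+\alpha)(\Psi-1)$.

\begin{lemma}\label{lem_kappa}
{\rm(a)} $\kappa=d_*+O(e^{-\nu\lambda})$.

{\rm(b)} For the functions (\ref{rational}), $\kappa$ has the sign of $\alpha-\xi$. In particular, $\kappa=0$ if and only if $\alpha=\xi$.

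{\rm(c)} Suppose that $u(f_\alpha(u)+\alpha)\to f_\infty$ and $u\Psi(u)\to\Psi_\infty$ as $u\to+\infty$. Then $\kappa=d_*+(K_\alpha+o(1))\,\eps_\lambda$, where
\begin{align*}
\alpha<1:&\quad \eps_\lambda=e^{-\alpha^2\lambda},&
K_\alpha&=-f_\alpha'(0)e^{d_0}\int_0^{+\infty}\Psi(u)u^{-\alpha-1}du,\\
\alpha=1:&\quad \eps_\lambda=\lambda e^{-\lambda},&
K_\alpha&=\big(\Psi'(0)e^{d_0}+\Psi_\infty\big)\big(f_\infty e^{-d_0}-f_\alpha'(0)\big),\\
\alpha>1:&\quad \eps_\lambda=e^{-\lambda/\alpha},&
K_\alpha&=\alpha^{-2}f_\infty e^{-d_0/\alpha}\int_0^{+\infty}\Psi(u)u^{1/\alpha-1}du .
\end{align*}
\end{lemma}

\begin{proof}
Write $u=u_\lambda$. Since $\ln u$ is periodic, $\int_0^Tf_\alpha(u)\,dt=0$. Therefore $\kappa=\lambda\int_0^T\Psi(u)\,dt$. For (\ref{rational}) one computes
\begin{equation}\label{psi_rat}
\Psi(u)=\frac{(\xi+\eta)(\alpha-\xi)u}{(\alpha+u)(\xi+u)},\qquad d_*=(1+\xi)(t^*)^2\ln\frac\alpha\xi,
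\end{equation}
which proves (b).

In the general case put $t_1=t^*+1$, split the period $[t_1-T,t_1]$ at $t=1$, and use (\ref{eq_u}) on both parts. This gives the identity
\begin{multline}\label{identity}
\kappa=t^*\int_{u(t_1)}^{u(1)}\frac{\Psi(s)}{s}\,ds
+\lambda\int_{t_1-T}^{1}\Psi(u(t))\big(1-f_\alpha(u(t-1))\big)dt\\
+\frac\lambda\alpha\int_1^{t_1}\Psi(u(t))\big(\alpha+f_\alpha(u(t-1))\big)dt .
\end{multline}
Since $u\asymp e^{\lambda x^*}$ on bounded intervals, the first term is $d_*+O(e^{-\lambda}+e^{-\alpha\lambda})=d_*+o(\eps_\lambda)$. The other two integrands are $O(e^{-\lambda\omega(t)})$, where $\omega(t)=|x^*(t)|+|x^*(t-1)|$. At the points $-\alpha,\ 0,\ 1,\ t^*,\ t_1$ the function $\omega$ takes the values
$$\alpha,\quad\min\{1,\alpha^2\},\quad1,\quad\min\{\alpha,1/\alpha\},\quad\alpha,$$
and it is concave between consecutive points. Thus $\min\omega>0$, which proves (a).

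For (c) we apply dominated convergence in (\ref{identity}), taking the pointwise limits from (\ref{driver}).

If $\alpha<1$, then $\omega(t)\geqslant\alpha^2+c|t|$. For $t=\tau/\lambda$ we have $u(t)\to e^\tau$ and $u(t-1)\sim e^{d_0-\alpha\tau}\eps_\lambda$. Hence $K_\alpha=-f_\alpha'(0)\int_{\mathbb R}\Psi(e^\tau)e^{d_0-\alpha\tau}d\tau$.

If $\alpha>1$, then $\omega(t)\geqslant1/\alpha+c|t-t^*|$. For $t=t^*+\tau/\lambda$ we have $u(t)\to e^{d_0-\alpha\tau}$ and $1/u(t-1)\sim e^{-\tau}\eps_\lambda$. Hence $K_\alpha=\alpha^{-1}f_\infty\int_{\mathbb R}\Psi(e^{d_0-\alpha\tau})e^{-\tau}d\tau$. In both cases a change of variable gives the stated value.

If $\alpha=1$, then $\omega\equiv1$. On $(-1,0)$, $(0,1)$, $(1,2)$, $(2,3)$ the integrand multiplied by $e^\lambda$ tends, respectively, to $-f_\alpha'(0)\Psi'(0)e^{d_0}$, $-f_\alpha'(0)\Psi_\infty$, $f_\infty\Psi_\infty e^{-d_0}$, $f_\infty\Psi'(0)$. The sum of these numbers is $K_1$.
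\end{proof}

Put
$$r=\frac\kappa T,\qquad \theta(t)=\frac{T^*}{T}\,t,\qquad S(t)=\frac1T\int_0^te^{rs}ds .$$
Thus $S(t)=(e^{rt}-1)/\kappa$ if $\kappa\ne0$, and $S(t)=t/T$ if $\kappa=0$. We can now state the main result.

\begin{theorem}\label{th_main}
Let (\ref{cond}) and (\ref{balance}) hold, and let $h>0$ be arbitrary.

{\rm1.} Let $\varphi$ be regular, of depth $\Gamma$, and let $y_\lambda$ and $y^*$ be the solutions of (\ref{eq_y}) and (\ref{relay}) with initial function $\varphi$. Assume either (\ref{inhib}), or that $d_*<0$ and $\Gamma>0$. Then
\begin{equation}\label{main}
y_\lambda(t)=y^*(\theta(t))+\frac1\lambda\Big[rt-\ln\big(1+e^{-\lambda\Gamma}S(t)\big)\Big]+\Delta_\lambda(t),
\end{equation}
where $\sup_{t\geqslant0}|\Delta_\lambda(t)|\to0$ as $\lambda\to+\infty$. If $\Gamma>0$, then $\sup_{t\geqslant0}|\Delta_\lambda(t)|\asymp1/\lambda$.

{\rm2.} Assume (\ref{inhib}). There are $\lambda_0$ and $C$ such that the following holds for all $\lambda>\lambda_0$ and every solution $y$ of (\ref{eq_y}). The potential $v=e^{\lambda y}$ tends to zero as $t\to+\infty$ if and only if $\kappa\leqslant0$. For all large $t$, the function $v(t)e^{-\lambda p(\theta(t))}$ lies between $1/(Ct)$ and $C/t$ if $\kappa=0$, and between $\kappa/C$ and $C\kappa$ if $\kappa>0$.
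\end{theorem}

For $\Gamma>0$ and $d_*\ne0$, formula (\ref{main}) simplifies to
\begin{equation}\label{simple}
y_\lambda(t)=y^*(\theta(t))+\min\Big\{\frac{\kappa t}{\lambda T},\ \Gamma\Big\}+O\Big(\frac1\lambda\Big)\quad\text{uniformly in }t\geqslant0 .
\end{equation}
Together with Lemma \ref{lem_finite} below, this contains Theorem 3.3 of \cite{PZ}. For $d_*>0$ it says that the peaks of $v$ fall to the order $e^{-\lambda\Gamma}$, climb back to order one by the time
$$t_{\rm rev}=\lambda\,\Gamma\,T^*/d_*,$$
and remain of order one forever. For $d_*=0$, under (\ref{inhib}) and the hypothesis of Lemma \ref{lem_kappa}(c), extinction is decided by the sign of $K_\alpha$ whenever $K_\alpha\neq0$. For the functions (\ref{rational}), the neuron dies out exactly when $\alpha\leqslant\xi$.

To describe the revived spikes, put $\hat t_k=t^*+kT$, $a_k=\lambda y(\hat t_k)=\ln v(\hat t_k)$, and
$$V(\tau)=\int_0^\tau\big(1+g(e^{d_0-\alpha s})\big)ds,\qquad
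H(a)=\int_{-\infty}^{+\infty}\big(1-f_\beta(e^{a+V(\tau)})\big)d\tau .$$
The difference between $V$ and $V_0(\tau)=(1+\xi)\min\{\tau,-\tau/\alpha\}$ is bounded, so $H\in C^1(\mathbb R)$. If $f_\beta'<0$, then $H'>0$ and $H$ maps $\mathbb R$ onto $(0,+\infty)$.

\begin{theorem}\label{th_per}
Assume (\ref{cond}), (\ref{balance}), (\ref{nonres}), $d_*>0$, and $f_\beta'<0$ on $[0,+\infty)$. Define $a_*$ by $H(a_*)=d_*$. Then the following holds for all sufficiently large $\lambda$.

{\rm1.} Every solution of (\ref{eq_y}) satisfies, for all large $k$,
\begin{equation}\label{map}
a_{k+1}=a_k+d_*-H(a_{k-N})+O(e^{-\nu\lambda}).
\end{equation}

{\rm2.} Equation (\ref{eq_y}) has exactly one $T$-periodic solution, and for it $a_k=a_*+O(e^{-\nu\lambda})$. This solution is exponentially stable if
\begin{equation}\label{LM}
H'(a_*)<2\cos\frac{N\pi}{2N+1},
\end{equation}
and unstable if the opposite strict inequality holds.

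{\rm3.} If $(N+1)H'(a)<1$ for all $a\leqslant a_*+(N+1)d_*$, then the periodic solution attracts all solutions. For $f_\beta$ from (\ref{rational}) this condition holds when $(N+1)d_*\leqslant1/2$.
\end{theorem}

For large $d_*$, the intervals between bursts can follow any sequence of two symbols.

\begin{theorem}\label{th_chaos}
Assume (\ref{rational}), (\ref{balance}), (\ref{nonres}) and $\rho=(1+\alpha)(1+\beta)\geqslant N+5$. There are an integer $L\geqslant2N+2$ and $\xi_0>0$ such that for each $\xi\in(0,\xi_0)$ there is a level $a^0$ with the following property.

Let $\varphi_s$, $s\in[0,1]$, be a continuous path of fading initial functions whose endpoints have different depths. For all sufficiently large $\lambda$ there is an integer $k_1\asymp\lambda$ such that, for every sequence $k_1<k_2<\dots$ with $k_{j+1}-k_j\in\{L,L+1\}$, some $\varphi_s$ generates a solution of (\ref{eq_y}) with
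$$a_k\geqslant a^0+1\ \text{ for }k\in\bigcup_j\,[k_j,k_j+N],\qquad a_k\leqslant a^0-1\ \text{ for all other }k\geqslant k_1 .$$
\end{theorem}

By (\ref{example}), such paths exist even among constant initial functions.

Theorem \ref{th_main} is proved in Section \ref{sec_main}. We subtract a periodic function from $\lambda y$, control the remainder by the relay equation on a bounded interval, and compare it with a logistic law afterwards. The other two theorems are proved in Section \ref{sec_after}.

\section{Proof of Theorem \ref{th_main}}\label{sec_main}

\subsection{Decomposition into a sum}

Write $z=\lambda y=P+w$, where
$$P(t)=\lambda\int_{t^*}^t\big(1+g(u_\lambda(s))\big)ds-r(t-t^*).$$
The function $P$ is $T$-periodic and $P(\hat t_k)=0$. For $t\geqslant0$,
\begin{equation}\label{eq_w}
\dot w(t)=r-\lambda B(z(t-h)),\qquad B(z)=1-f_\beta(e^z).
\end{equation}
By Lemma \ref{lem_kappa}, $r$ and $\kappa$ are bounded. By (\ref{cond}), $|B(z)|+|B'(z)|\leqslant C\min\{1,e^z\}$ and $B''$ is bounded. Under (\ref{inhib}) we also have
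\begin{equation}\label{B}
B(z)\asymp\min\{1,e^z\}.
\end{equation}

\subsection{Bounded time intervals and the function $P(t)$}

\begin{lemma}\label{lem_finite}
Let $\varphi$ be regular and $t_0>0$. There is $C=C(\varphi,t_0)$ such that the solution $y$ of (\ref{eq_y}) with any initial function $\tilde\varphi$ satisfies
$$\max_{[-h,t_0]}|y-y^*|\leqslant C\big(\|\tilde\varphi-\varphi\|+1/\lambda\big).$$
Furthermore,
\begin{equation}\label{P}
P(t)=\lambda p(\theta(t))+O(1)\quad\text{uniformly on }\mathbb R .
\end{equation}
\end{lemma}

\begin{proof}
We have $|f_\beta(e^X)-F(X)|\leqslant Ce^{-|X|}$ for $X\ne0$. Let $\delta_j$ be the maximum of $|y-y^*|$ on $[-h,jh]$. Where $|y^*|>2\delta_j$, the functions $y$ and $y^*$ have the same sign and $|y|\geqslant|y^*|/2$. Hence (\ref{regular}) gives
$$\int_{-h}^{jh}\big|f_\beta(e^{\lambda y})-F(y^*)\big|dt\leqslant C\delta_j+C\int_{-h}^{jh}e^{-\lambda|y^*|/2}dt\leqslant C(\delta_j+1/\lambda).$$
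The same argument, applied to $g$, $x_\lambda$ and $x^*$, shows that $\int|g(u_\lambda)-G(x^*)|\,dt=O(1/\lambda)$ on each bounded interval. Integrating the difference of (\ref{eq_y}) and (\ref{relay}), we obtain $\delta_{j+1}\leqslant C(\delta_j+1/\lambda)$. The first claim follows after finitely many steps. The estimate for $g$ also gives (\ref{P}) on $[0,T]$, and both $P(t)$ and $p(\theta(t))$ are $T$-periodic.
\end{proof}

Put $m(a)=\lambda\int_0^T\min\{1,e^{P(t)+a}\}dt$. By (\ref{P}) and the bound $|\dot P|\leqslant C\lambda$,
$$-C\lambda|t-t^*|\leqslant P(t)\leqslant C-c\lambda|t-t^*|,\qquad t\in[0,T].$$
Consequently,
\begin{equation}\label{mass}
\begin{gathered}
\lambda\int_0^Te^{P(t)}dt\asymp1,\\
m(a)\leqslant C(1+a)\ \text{ for }a\geqslant0,\qquad m(a)\geqslant ca\ \text{ for }0\leqslant a\leqslant c\lambda .
\end{gathered}
\end{equation}
We shall also use that, uniformly in $t\geqslant t_0$,
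\begin{equation}\label{aver}
1+\lambda\int_{t_0}^te^{P(s-h)+r(s-t_0)}ds\asymp1+S(t-t_0).
\end{equation}
If $t-t_0\leqslant T$, both sides are $\asymp1$. Otherwise cut $[t_0,t]$ into intervals with lengths between $T$ and $2T$. On each of them $e^{rs}$ varies by a bounded factor, and (\ref{mass}) applies.

\subsection{The asymptotic behavior of $w(t)$ on the half-line}

In the next two lemmas we assume (\ref{inhib}). The constants, and the lower bound on $\lambda$, do not depend on the solution, on $t_0$ or on $M$.

\begin{lemma}\label{lem_upper}
There is $M_0\geqslant1$ such that every solution satisfies $w(t)\leqslant M_0$ for all large $t$. If $M\geqslant M_0$, $t_0\geqslant T+h$ and $w\leqslant M$ on $[t_0-T,t_0]$, then $w\leqslant M$ on $[t_0,+\infty)$.
\end{lemma}

\begin{proof}
Suppose that $t\geqslant T+h$ and $w(t)\geqslant M_0$. Since $\dot w\leqslant|r|$, we have $w\geqslant M_0-C$ on $[t-T-h,t]$. Fix $M_0$ large. By (\ref{eq_w}), (\ref{B}) and (\ref{mass}),
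$$w(t)-w(t-T)\leqslant\kappa-c\,m(M_0-C)\leqslant-1 .$$
Therefore $w(t)\leqslant\max\{M_0,\ w(t-T)-1\}$ for all $t\geqslant T+h$. Both claims follow.
\end{proof}

\begin{lemma}\label{lem_logistic}
Let $M\geqslant1$, $t_0\geqslant2h$, and $w\leqslant M$ on $[t_0-2h,+\infty)$. Then for all $t\geqslant t_0$
\begin{equation}\label{logistic}
\Big|w(t)-r(t-t_0)+\ln\big(e^{-w(t_0)}+S(t-t_0)\big)\Big|\leqslant CM .
\end{equation}
\end{lemma}

\begin{proof}
Let $t\geqslant t_0$. By (\ref{eq_w}) and (\ref{mass}),
$$|w(t)-w(t-h)|\leqslant|r|h+Cm(M)\leqslant CM.$$
Since $z(t-h)\leqslant M+C$, relation (\ref{B}) gives
$$ce^{-M}\leqslant B(z(t-h))\,e^{-z(t-h)}\leqslant C.$$
Define $b(t)=\lambda B(z(t-h))e^{-w(t)}$. The last two estimates show that
\begin{equation}\label{b}
e^{-CM}\leqslant\frac{b(t)}{\lambda e^{P(t-h)}}\leqslant e^{CM}.
\end{equation}
Equation (\ref{eq_w}) now reads $\dot w=r-b(t)e^w$, which is linear in $e^{-w}$. Thus
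$$e^{r(t-t_0)-w(t)}=e^{-w(t_0)}+\int_{t_0}^te^{r(s-t_0)}b(s)\,ds .$$
Because $e^{-w(t_0)}\geqslant e^{-M}$, adding $1$ to the right-hand side changes it by a factor of at most $2e^M$. The same is true of $e^{-w(t_0)}+S(t-t_0)$. By (\ref{b}) and (\ref{aver}), the ratio of these two quantities therefore lies between $e^{-CM}$ and $e^{CM}$. Taking logarithms gives (\ref{logistic}).
\end{proof}

\subsection{Completion of the proof}

1. For part 2, apply Lemma \ref{lem_logistic} with $M=M_0$ and with $t_0$ large, as Lemma \ref{lem_upper} allows. As $t\to+\infty$, the expression $r(t-t_0)-\ln(e^{-w(t_0)}+S(t-t_0))$ tends to $-\infty$ if $\kappa<0$, equals $-\ln(t/T)+o(1)$ if $\kappa=0$, and tends to $\ln\kappa$ if $\kappa>0$. Together with (\ref{P}), this proves part 2.

2. We prove part 1 under (\ref{inhib}). Let $E(t)$ denote the expression in square brackets in (\ref{main}). Take $\eps=0$ if $\Gamma>0$, and any $\eps>0$ if $\Gamma=0$. By Lemma \ref{lem_depth} there is $t_0>T^*+2h+1$ such that
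$$|q^*(t)+\Gamma|\leqslant\eps\quad\text{for }t\geqslant t_0-T^*-2h-1 .$$
On $[0,t_0]$ we have $E=O(1)$ and $\theta(t)-t=O(e^{-\nu\lambda})$. Hence $\Delta_\lambda=O(1/\lambda)$ there, by Lemma \ref{lem_finite}. The same lemma gives
\begin{equation}\label{start}
|w+\lambda\Gamma|\leqslant\eps\lambda+C_1\quad\text{on }[t_0-T-2h,t_0].
\end{equation}
Here and below $C_1,C_2$ may depend on $\varphi$ and $t_0$, while $C$ does not.

Lemmas \ref{lem_upper} and \ref{lem_logistic} apply with $M=M_0+\eps\lambda+C_1$. By (\ref{start}), replacing $e^{-w(t_0)}$ with $e^{\lambda\Gamma}$ changes the logarithm in (\ref{logistic}) by at most $M$. Since $S(t)=S(t_0)+e^{rt_0}S(t-t_0)$ and $e^{\lambda\Gamma}\geqslant1$, replacing $t-t_0$ with $t$ then adds a bounded error. As $rt-\ln(e^{\lambda\Gamma}+S(t))=E(t)-\lambda\Gamma$, we get
\begin{equation}\label{wE}
|w(t)+\lambda\Gamma-E(t)|\leqslant C\eps\lambda+C_2,\qquad t\geqslant t_0 .
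\end{equation}
Finally,
$$\lambda\Delta_\lambda=\big(P-\lambda p(\theta)\big)+\big(w+\lambda\Gamma-E\big)-\lambda\big(q^*(\theta)+\Gamma\big).$$
So $\sup|\Delta_\lambda|\leqslant C\eps+O(1/\lambda)$, which gives the upper bounds for both $\Gamma>0$ and $\Gamma=0$.

3. Now let $d_*<0$ and $\Gamma>0$, without (\ref{inhib}). The estimate on $[0,t_0]$ and (\ref{start}) remain valid with $\eps=0$, and $r\leqslant-c$. As long as $|w(s)-w(t_0)-r(s-t_0)|\leqslant1$ on $[t_0,t]$, the bound $|B(z)|\leqslant Ce^z$ and (\ref{mass}) give
$$|w(t)-w(t_0)-r(t-t_0)|\leqslant C_2e^{-\lambda\Gamma}\,\lambda\int_0^{+\infty}e^{P(s)+rs}ds=O(e^{-\lambda\Gamma}).$$
By continuity this estimate holds for all $t\geqslant t_0$. Since $S$ is bounded, $E(t)=rt+O(1)$, and (\ref{wE}) follows as before.

4. It remains to bound the error from below when $\Gamma>0$. Fix a late maximum point of $p$. There $y^*=p-\Gamma$ has a corner, while the second derivative of $y_\lambda-E/\lambda$ is $O(\lambda)$ nearby. Take the central second difference of (\ref{main}) at the corner of $y^*(\theta(t))$, with step $\delta/\lambda$. This gives $4\sup|\Delta_\lambda|\geqslant(c\delta-C\delta^2)/\lambda$. Choosing a small fixed $\delta$ finishes the proof of Theorem \ref{th_main}. \qed

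\section{Proofs of Theorems \ref{th_per} and \ref{th_chaos}}\label{sec_after}

\subsection{The equation for the spike heights}

Throughout this section (\ref{nonres}) holds and $f_\beta'<0$. Fix $\sigma>0$ with
$$3\sigma<\min\{1,\ 1/\alpha,\ h-NT^*,\ (N+1)T^*-h\},$$
and put $I_k=[\hat t_k-\sigma,\hat t_k+\sigma]$, $I=\bigcup_{k\in\mathbb Z}I_k$. For large $\lambda$, the interval $I_k-h$ lies strictly between $I_{k-N-1}$ and $I_{k-N}$.

The difference $\zeta=z^1-z^2$ of two solutions satisfies
\begin{equation}\label{linear}
\dot\zeta(t)=-b(t-h)\zeta(t-h),\qquad b=\lambda\int_0^1B'\big(sz^1+(1-s)z^2\big)ds>0 .
\end{equation}
For $z^1=z^2$ this is the variational equation.

\begin{lemma}\label{lem_map}
If $w\leqslant M_0$ on $[t_0,+\infty)$, where $t_0\geqslant0$, then (\ref{map}) holds whenever $\hat t_k\geqslant t_0+2h+T$. For two such solutions and the same $k$,
\begin{equation}\label{bmass}
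\int_{I_k}b\,dt=\int_0^1H'\big(sa_k^1+(1-s)a_k^2\big)ds+O(e^{-\nu\lambda}),
\end{equation}
and $b=O(e^{-\nu\lambda})$ on $[t_0,+\infty)\setminus I$. All remainders are uniform in the solutions and in $k$.
\end{lemma}

\begin{proof}
On $[t_0,+\infty)\setminus I$ we have $z\leqslant-c\lambda$ by (\ref{P}). So $\lambda B(z)$ and $b$ are exponentially small there. If $t\in I_j$, then $t-h\notin I$. For $j\geqslant k-N$ it follows that $\dot z=\lambda(1+g(u_\lambda))+O(e^{-\nu\lambda})$ on $I_j$. The function $g(e^X)$ is Lipschitz in $X$, so (\ref{driver}) yields
\begin{equation}\label{shape}
z(t)=a_j+V(\lambda(t-\hat t_j))+O(e^{-\nu\lambda}),\qquad t\in I_j .
\end{equation}
The interval $[\hat t_k-h,\hat t_{k+1}-h]$ contains $I_{k-N}$ and meets no other $I_j$. Integrating (\ref{eq_w}) over $[\hat t_k,\hat t_{k+1}]$, we find
$$a_{k+1}-a_k=\kappa-\int_{-\lambda\sigma}^{\lambda\sigma}B(a_{k-N}+V(\tau))\,d\tau+O(e^{-\nu\lambda}).$$
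Since $a_{k-N}\leqslant M_0$, extending the integral to $\mathbb R$ adds an exponentially small term. With Lemma \ref{lem_kappa}(a), this proves (\ref{map}). Substituting (\ref{shape}) into the definition of $b$, and using that $B''$ is bounded, gives (\ref{bmass}) in the same way.
\end{proof}

Part 1 of Theorem \ref{th_per} follows from Lemmas \ref{lem_upper} and \ref{lem_map}.

\subsection{The periodic regime}

1. \emph{Existence.} The function $B$ increases strictly from $0$ to $1+\beta$, and $0<\kappa<\lambda T(1+\beta)$. Hence for each continuous $T$-periodic $\psi$ there is a unique number $a(\psi)$, continuous in $\psi$, such that $\lambda\int_0^TB(P+\psi+a(\psi))\,dt=\kappa$. Put
$$(\mathcal A\psi)(t)=\int_0^t\Big[r-\lambda B\big(P(s-h)+\psi(s-h)+a(\psi)\big)\Big]ds .$$
The operator $\mathcal A$ is continuous. Its values are $T$-periodic, vanish at $0$, and have a common Lipschitz constant. By Schauder's theorem it has a fixed point $\psi$, and $w=\psi+a(\psi)$ solves (\ref{eq_w}).

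Every $T$-periodic solution has $w\leqslant M_0$ everywhere, by Lemma \ref{lem_upper}. For it (\ref{map}) gives $H(a_k)=d_*+O(e^{-\nu\lambda})$, and so $a_k=a_*+O(e^{-\nu\lambda})$.

2. \emph{Multipliers.} Form (\ref{linear}) from any two $T$-periodic solutions, possibly equal. All estimates below are uniform in this pair. By (\ref{bmass}), $\bar b=\int_{I_0}b\,dt\to H'(a_*)$. Put
$$\chi(\mu)=\mu^{N+1}-\mu^N+\bar b,\qquad\chi_*(\mu)=\mu^{N+1}-\mu^N+H'(a_*).$$
Let $U$ be the monodromy operator of (\ref{linear}) on the complex space $C[-h,0]$, with initial time $\hat t_0-\sigma$. Let $U_0$ be the same operator for the truncated equation, in which $b$ is replaced by zero outside $I$. The integral of $b$ over a period is bounded, and that of the discarded part tends to zero. By Gronwall's inequality, $\|U_0\|\leqslant C$ and $\|U-U_0\|\to0$.

A solution $\zeta$ of the truncated equation equals a constant $\zeta_k$ on each $I_k$, $k\geqslant0$, and $\zeta_{k+1}=\zeta_k-\bar b\zeta_{k-N}$ for $k\geqslant N$. Therefore the solution
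$$\zeta(t+(N+1)T)-\zeta(t+NT)+\bar b\,\zeta(t)$$
vanishes on all $I_k$, $k\geqslant0$. It is then constant, and hence zero, for $t\geqslant\hat t_0-\sigma+h$. Since $2h<(2N+2)T$, this means that $Q(U_0)=0$, where $Q(\mu)=\mu^{2N+2}\chi(\mu)$. Conversely, each root $\mu$ of $\chi$ is an eigenvalue of $U_0$: set $\zeta=\mu^k$ on $I_k$, $k\in\mathbb Z$, and fill the gaps by integrating the truncated equation.

If $Q(\mu)\ne0$, then $(\mu-U_0)^{-1}=\tilde Q(\mu,U_0)/Q(\mu)$, where $\tilde Q(\mu,x)=(Q(\mu)-Q(x))/(\mu-x)$ is a polynomial. So this resolvent is bounded, uniformly for large $\lambda$, on each compact set that avoids $0$ and the roots of $\chi_*$. By the Neumann series, the resolvent of $U$ exists on such a set and differs from that of $U_0$ by $o(1)$. This has two consequences for large $\lambda$.
\begin{itemize}
\item The spectrum of $U$ lies in any prescribed neighborhood of $\{0\}\cup\chi_*^{-1}(0)$.
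\item Any prescribed small disc around a root of $\chi_*$ meets the spectrum of $U$. Indeed, the Riesz projection of $U_0$ for this disc is nonzero, and that of $U$ differs from it by $o(1)$.
\end{itemize}

3. \emph{Uniqueness and stability.} Since $\chi_*(1)>0$, the number $1$ is not an eigenvalue of $U$. Hence any two $T$-periodic solutions coincide.

Levin and May \cite{LM} proved that all roots of $\mu^{N+1}-\mu^N+q$ lie in the open unit disc if and only if $0<q<2\cos\frac{N\pi}{2N+1}$. Above this threshold some root lies strictly outside the unit circle. To see this, note that $q=\mu^N(1-\mu)$ gives $\operatorname{Re}\,(d\ln q/d\ln\mu)=N+\frac12>0$ for $|\mu|=1$, $\mu\neq1$. So every root on the circle crosses it outwards as $q$ grows.

By step 2, the spectral radius of $U$ is less than $1$ under (\ref{LM}), and greater than $1$ under the opposite strict inequality. The principle of linearized stability \cite{HVL} completes the proof of part 2.

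4. \emph{Global attraction.} Since $H'(a)\to0$ as $a\to-\infty$, the hypothesis of part 3 provides $\eps>0$ such that
$$(N+1)\sup_{a\leqslant\bar a}H'(a)<1,\qquad\bar a=a_*+(N+1)d_*+\eps .$$
Take any solution and large $k$. By (\ref{map}), each increment of $a_k$ is at most $d_*+o(1)$. So $a_{k+1}>\bar a$ implies $a_{k-N}>a_*+\eps/2$, and then $a_{k+1}\leqslant a_k-c$. Thus $a_k\leqslant\bar a$ eventually.

Let $\zeta$ be the difference between this solution and the periodic one. An interval of length $h$ meets at most $N+1$ of the $I_k$. By Lemma \ref{lem_map}, there is $\vartheta<1$ with $\int_{t-h}^tb\,ds\leqslant\vartheta$ for all large $t$. Both solutions are bounded by Theorem \ref{th_main}, so at fixed $\lambda$ the function $\zeta$ is bounded and $\inf b>0$.

We conclude by a classical argument (cf.\ \cite{LSS}). If $\zeta$ eventually has no zeros, then (\ref{linear}) forces it to tend monotonically to zero. Otherwise $Z=\limsup|\zeta|$, if positive, is approached along critical points $t$ of $\zeta$. At such points $\zeta(t-h)=0$, so $|\zeta(t)|\leqslant\int_{t-2h}^{t-h}b|\zeta|\,ds$. Hence $Z\leqslant\vartheta Z$, and $Z=0$.

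For $f_\beta$ from (\ref{rational}) we have $B(z)=(1+\beta)e^z/(\beta+e^z)$. Then $B'\leqslant B$ and $H'\leqslant H$. It follows that $H'(a)\leqslant d_*e^{(N+1)d_*}$ for $a\leqslant a_*+(N+1)d_*$. Since $\frac12e^{1/2}<1$, the last claim of Theorem \ref{th_per} follows. \qed

\subsection{Chaotic bursting}

We prove Theorem \ref{th_chaos} by a covering argument of the kind used for topological horseshoes \cite{KY}.

1. \emph{A piecewise linear recursion.} Consider
\begin{equation}\label{pl}
\bar A_{j+1}=\bar A_j+1-\rho\,(\bar A_{j-N})_+,\qquad\bar A_0=\gamma,\quad\bar A_j\leqslant0\ \ (-N\leqslant j<0).
\end{equation}
Since $\rho\geqslant N+5$,
$$\big((N+1)\rho-2\big)\Big(1-\frac{N+1}{\rho-1}\Big)\geqslant\frac{3(\rho-2)}{\rho-1}>2 .$$
So we can fix $J=[\gamma_1,\gamma_2]$ with
$$\frac{N+1}{\rho-1}<\gamma_1<\gamma_2<1,\qquad\big((N+1)\rho-2\big)(\gamma_2-\gamma_1)>2 .$$
Let $\gamma\in J$. Then $\bar A_j=\gamma+j$ for $0\leqslant j\leqslant N$, and $\bar A_{N+1}=N+1-(\rho-1)\gamma<0$. The sequence decreases from $j=N+1$ to $j=2N+1$. From $j=2N+1$ up to and including its next positive term it equals $j-R(\gamma)$, where
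$$R(\gamma)=\big((N+1)\rho-1\big)\gamma+\rho N(N+1)/2>2N+1 .$$

The open interval $(R(\gamma_1)+\gamma_2,\ R(\gamma_2)+\gamma_1)$ has length greater than $2$. It therefore contains two integers $L$ and $L+1$, and $L\geqslant2N+2$. For $\ell\in\{L,L+1\}$, the image of $J$ under $\gamma\mapsto\ell-R(\gamma)$ contains $J$ in its interior. Choose $\delta>0$ so small that both images contain $[\gamma_1-\delta,\gamma_2+\delta]$ and
$$2\delta\leqslant\gamma_1,\qquad2\delta\leqslant(\rho-1)\gamma_1-N-1,\qquad3\delta\leqslant1-\gamma_2 .$$
Let $J_\ell\subset J$ be the preimage of $[\gamma_1-\delta,\gamma_2+\delta]$. For $\gamma\in J_\ell$ we then have
\begin{equation}\label{pattern}
\bar A_j\geqslant2\delta\ \ (0\leqslant j\leqslant N),\qquad
\bar A_j\leqslant-2\delta\ \ (N<j<\ell),\qquad\bar A_\ell=\ell-R(\gamma).
\end{equation}

The right-hand side of (\ref{pl}) is Lipschitz. Hence there is $\eps\in(0,\delta)$ with the following property. If a sequence satisfies
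\begin{equation}\label{pert}
\big|A_{k+1}-A_k-1+\rho(A_{k-N})_+\big|\leqslant\eps\big(1+(A_{k-N})_+\big)
\end{equation}
and starts as in (\ref{pl}) with $\gamma\in J$, then it stays within $\delta$ of $\bar A_j$ for $L+1$ steps. The numbers $L,\delta,\eps$ depend only on $N$ and $\rho$.

2. \emph{Choice of $\xi$.} Let $\xi\leqslant1$ and define $\tau_0$ by $e^{d_0-\alpha\tau_0}=\xi$. Direct integration gives, with a constant $C_\xi$,
$$V(\tau+\tau_0)=C_\xi+(1+\xi)\Big(\tau-\frac{1+\alpha}{\alpha^2}\ln(1+e^{\alpha\tau})\Big).$$
Thus $|V(\tau+\tau_0)-C_\xi-V_0(\tau)|\leqslant K$, where $K=2(1+\alpha)\alpha^{-2}\ln2$. The function $B$ is increasing, and
$$\int_{\mathbb R}B(a+V_0(\tau))\,d\tau=\frac{\rho}{1+\xi}\ln\Big(1+\frac{e^a}\beta\Big).$$
With $a^0=\ln\beta-C_\xi$ we conclude that
$$\Big|H(a)-\frac\rho{1+\xi}(a-a^0)_+\Big|\leqslant\rho(K+\ln2),\qquad a\in\mathbb R .$$
This bound does not depend on $\xi$, whereas $d_*\to+\infty$ as $\xi\to0$ by (\ref{psi_rat}). Choose $\xi_0\leqslant1$ so that for all $\xi<\xi_0$
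$$\rho\xi\leqslant\eps,\qquad\rho(K+\ln2)\leqslant\eps d_*/2,\qquad\delta d_*\geqslant1 .$$
Fix such a $\xi$ and put $A_k=(a_k-a^0)/d_*$. For large $\lambda$, relation (\ref{map}) implies (\ref{pert}).

3. \emph{The first burst.} Let $A_k(s)$ correspond to $\varphi_s$. These functions are continuous in $s$. By Lemmas \ref{lem_depth} and \ref{lem_finite}, each point of $[0,1]$ has a neighborhood on which $w\leqslant-c\lambda$ at some fixed time. Since $\dot w\leqslant C$, such a bound persists on every later bounded interval. By compactness and Lemmas \ref{lem_upper} and \ref{lem_map}, there is $k_0$, independent of $\lambda$ and $s$, such that (\ref{pert}) holds for all $k\geqslant k_0$ and
$$A_k(s)\leqslant-c\lambda\quad\text{for }k_0-N\leqslant k\leqslant k_0,\ s\in[0,1].$$

Put $\gamma_3=\gamma_2+\delta-1\in(-1,0)$. Let $k'$ be the first $k>k_0$ with $\max_sA_k(s)\geqslant\gamma_3$. From $k_0$ up to $k'$, all increments of $A_k(s)$ lie in $[1-\eps,1+\eps]$. So $k'$ is finite and $k'\geqslant c\lambda$.

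We may assume that the depths of the endpoints satisfy $\Gamma_0<\Gamma_1$. By (\ref{simple}),
$$a_k(i)=\min\{k\kappa-\lambda\Gamma_i,\ 0\}+O(1),\qquad i=0,1,$$
for all $k$ beyond a fixed index. In particular, $a_k(0)=O(1)$ for $k\geqslant\lambda\Gamma_0/\kappa$. But $a_k(0)$ grows by at least $d_*/2$ per step until $k'$. Therefore $k'\leqslant\lambda\Gamma_0/\kappa+O(1)$, and consequently $A_{k'}(1)\leqslant-2$ for large $\lambda$.

If the image of an interval under a continuous real function contains a compact interval, then some compact subinterval is mapped exactly onto it. Hence $A_{k'}$ maps some compact subinterval of $[0,1]$ onto $[-2,\gamma_3]$. On that subinterval $|A_{k'+1}-A_{k'}-1|\leqslant\eps$, so the range of $A_{k'+1}$ contains $J$.

Call a compact interval $\Sigma\subset[0,1]$ \emph{$k$-admissible} if $A_k(\Sigma)=J$ and $A_{k-j}\leqslant0$ on $\Sigma$ for $1\leqslant j\leqslant N$. We have shown that there is a $k_1$-admissible interval, where $k_1=k'+1\asymp\lambda$.

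4. \emph{Induction.} Let $\Sigma$ be $k$-admissible, $k\geqslant k_1$, and let $\ell\in\{L,L+1\}$. Choose a compact interval $\Sigma'\subset\Sigma$ with $A_k(\Sigma')=J_\ell$. By (\ref{pattern}) and the choice of $\eps$, on $\Sigma'$ we have
$$A_{k+j}\geqslant\delta\ \ (0\leqslant j\leqslant N),\qquad A_{k+j}\leqslant-\delta\ \ (N<j<\ell),$$
and $A_{k+\ell}(\Sigma')\supset J$. Since $\ell-N>N$, the interval $\Sigma'$ contains a $(k+\ell)$-admissible interval.

Apply this step successively with $\ell=k_{j+1}-k_j$. We obtain nested compact intervals, which have a common point $s$. As $\delta d_*\geqslant1$, the solution generated by $\varphi_s$ has the required pattern. Theorem \ref{th_chaos} is proved. \qed

\section{Conclusion}

Formula (\ref{main}) extends the approximation of the fading mode from bounded intervals to the half-line, with an error of exact order $1/\lambda$. For strictly inhibitory feedback it holds for every sign of $d_*$, and the neuron dies out if and only if $\kappa\leqslant0$. For $d_*>0$ the silence ends near the time $\lambda\Gamma T^*/d_*$, and the returning spikes are of order one rather than exponentially high. Under (\ref{inhib}), this answers the first question of \cite{PZ}. The second question asks when $\kappa=0$. Lemma \ref{lem_kappa} settles it for the functions (\ref{rational}). Under the hypothesis of its part (c), it also shows that $d_*=K_\alpha=0$ is necessary for $\kappa$ to vanish at arbitrarily large $\lambda$.

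Some cases remain open. Theorem \ref{th_main} allows the delay to be a multiple of $T^*$, but Theorems \ref{th_per} and \ref{th_chaos} do not, because the feedback then acts during a spike and changes its shape. We have also not treated equality in (\ref{LM}), or the sign of $\kappa$ for general nonlinearities with $d_*=K_\alpha=0$.

\end{document}
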